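# Minimax-Optimal Set-Membership Estimation for Unstable Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with bounded process noise that switches among unknown, possibly explosive modes. How accurately can one mode be estimated from $n$ visits, when the state may grow arbitrarily between visits? Existing rates for set-membership estimation require bounded or polynomially growing states. Without such a restriction, an arbitrary point of the membership set need not even be consistent. We give a rule for choosing a point of this set whose error is $O(\log(1/\delta)/n)$ with probability $1-\delta$. The bound holds for every convex noise set, needs no spectral assumption, and is uniform over switching sequences and initial states. It is minimax optimal in both $n$ and $\delta$. For symmetric noise sets, the whole membership set shrinks at this rate if every mode expands the noise set by a factor less than 2, and the constant 2 is sharp.

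## I. Introduction

A controller for an unknown switched system must learn its modes from one trajectory, often before it can stabilize that trajectory. The measurements of a given mode are then scattered in time, and their size is not controlled by their number. Even without switching, ordinary least squares is inconsistent when an explosive eigenvalue has two independent eigenvectors [2], [3].

Hespanhol and Aswani [1] proposed set-membership estimation for this problem. Their main theorem asserts that, under any switching sequence, every matrix whose residuals lie in the noise set converges almost surely to the true matrix. It gives no rate. As we show in Sect. IV, it also requires an additional hypothesis. Here we obtain the optimal finite-sample rate in their setting, with no restriction on the dynamics.

### A. Set-Membership Identification

Convergence of the membership set was first studied for regression with deterministic regressors [4], [5]. For dynamical systems, Li et al. [6] proved the rate $\tilde O(1/n)$ for noise in a box and bounded regressors. Xu and Li [7] treated convex noise sets, again with bounded regressors. They obtained $\tilde O(1/n)$ for polytopes and $\tilde O(n^{-2/(d+1)})$ for the Euclidean ball in $\mathbb R^d$. Yi, Lu and Yu [8] allowed polynomial growth, for bilinear systems with noise in a box. Zeng, Yu and Ozay [9] proved an $\Omega(1/n)$ minimax lower bound. For switched systems, the least squares bounds of [10] assume stability or marginal stability.

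The upper bounds in [6]–[8] cover the parameter space at a resolution inverse to the size of the state. For an explosive system, this costs at least as much as the data provide. For a rarely visited mode, it costs arbitrarily more.

### B. Contributions

Our main result, Theorem 1, gives a point $\widehat A_h$ of the membership set such that
$$\mathbb P\big(\|\widehat A_h-A_0\|>Ch\big)\le Ce^{-cnh},\qquad 0<h\le 1,$$
where $A_0$ is the true matrix and $h$ is a resolution chosen by the user. The constants do not depend on the switching sequence, the length of the trajectory, or the initial state. Compared with [6]–[8], the bound has no growth assumption, no logarithmic factor, and no loss in the exponent for curved noise sets. We treat the dimension as fixed and do not optimize the constants. Theorem 2 gives a sharp expansion threshold below which the original estimator of [1] has the same rate.

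The estimator uses the fact that the true residuals have a density with a jump at the boundary of the noise set, while a wrong matrix smooths this jump. The difficulty is to detect the jump without a fine covering. We do so by testing solutions of convex programs whose objectives are centerpoints built from the regressors.

Several tools are borrowed. Conditioning a Markov chain on a subsequence of its states is a standard device. Lemma 3 adapts the random sampling argument of Clarkson and Shor [11] and the stable compression argument of Bousquet et al. [12], and it uses Helly's theorem as in scenario optimization [13]. Proposition 1 uses the forward representation of explosive processes familiar from [2].

### C. Outline

Sects. II and III give the notation and the model. Sect. IV constructs the estimator and proves its rate. Sect. V proves the threshold result and the lower bounds.

## II. Notation

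We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Let $[N]=\{1,\dots,N\}$ and $D=d^2$, and identify $\mathbb R^{d\times d}$ with $\mathbb R^D$. The uniform probability measure on the sphere $\mathbb S^{d-1}$ is $\sigma$. The probability space is complete.

We use three classical theorems.

* **Helly's theorem** [14]. If finitely many convex subsets of $\mathbb R^D$ have empty intersection, then so do some $D+1$ or fewer of them.
* **The centerpoint theorem** [14]. Every list of $k$ points in $\mathbb R^D$ has a *centerpoint*: a point such that every closed half-space containing it contains at least $k/(D+1)$ points of the list. We always take the lexicographically smallest one.
* **The Vapnik–Chervonenkis theorem for half-spaces** [15]. There is an integer $k=k(d)$ such that, for every probability measure $\mu$ on $\mathbb R^D$, an i.i.d. sample of size $k$ *approximates* $\mu$ with probability at least $1/2$. This means that the empirical frequency of every closed half-space is within $1/(2D+2)$ of its $\mu$-measure.

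We fix this $k$ and set $s=D+k$.

## III. Problem Setup

The fully observed state obeys
$$X_{t+1}=A_{\alpha_t}X_t+w_t. \tag{1}$$
The initial state $X_0\in\mathbb R^d$ and the known switching sequence $\alpha_t\in[q]$ are arbitrary and deterministic. Random choices independent of the noise are covered by conditioning. The matrices $A_1,\dots,A_q$ are unknown, and $M\ge1$ is any bound on their spectral norms.

The noise is i.i.d. in a known compact convex set $\mathbf W$ with $0$ in its interior. Fix $\rho,R>0$ such that $\{|w|\le\rho\}\subseteq\mathbf W\subseteq\{|w|\le R\}$. The noise has an unknown density $f$ with
$$0<\kappa\le f(w)\le\bar\kappa<\infty\qquad(w\in\mathbf W).$$
This is the model of [1], except that we also bound $f$ from above and do not require mean zero. Both density bounds hold whenever $f$ is positive and continuous on $\mathbf W$.

The letters $c,C$ denote positive constants that depend only on $d,\mathbf W,\kappa,\bar\kappa,M$. Unnumbered constants may change from line to line.

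Fix a mode $p$, write $A_0=A_p$, and let $\tau_1<\dots<\tau_n$ be the times at which it is used, with $n\ge4$. Its *membership set* is
$$\mathbf F_n=\{A: X_{\tau_i+1}-AX_{\tau_i}\in\mathbf W\text{ for all }i\in[n]\}.$$
This set is closed and convex, and it contains $A_0$.

## IV. Proposed Estimator and Convergence Proof

### A. Scored Set-Membership Estimator

We first explain why the point of $\mathbf F_n$ must be chosen with care.

**Proposition 1.** *Let $q=1$, $\mathbf W=[-1,1]^2$, $A_0=\chi I$ with $\chi>2$, and $X_0=(0,2/(\chi-2))^\top$. For every noise realization, $\bigcap_n\mathbf F_n$ contains a matrix whose $(1,1)$ entry is $0$.*

*Proof.* Let $Y=X_0+\sum_{t\ge0}\chi^{-t-1}w_t$. Then
$$X_t=\chi^tY-\sum_{i\ge0}\chi^{-i-1}w_{t+i}.$$
We have $|Y_1|\le1/(\chi-1)$ and $Y_2\ge\chi/((\chi-1)(\chi-2))$, so $|Y_1/Y_2|\le\eta:=(\chi-2)/\chi$. The vector $v=(1,-Y_1/Y_2)^\top$ is orthogonal to $Y$. Hence
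$$\big|(w_t)_1+\chi v^\top X_t\big|\le\eta+\frac{1+\eta}{\chi-1}=1 .$$
The matrix $A_0-\chi(1,0)^\top v^\top$ has residuals $\big((w_t)_1+\chi v^\top X_t,\,(w_t)_2\big)^\top\in\mathbf W$, and its $(1,1)$ entry is $0$. ∎

Thus the point of $\mathbf F_n$ with the smallest $(1,1)$ entry is inconsistent, and [1, Theorem 1] does not hold as stated. Its proof passes from excluding one matrix to excluding a fixed neighborhood of that matrix, and this step is not uniform in the size of the state.

Our estimator scores small cells of matrices by how many residuals they place near the boundary of $\mathbf W$. Set $\ell=4$ and retain every $\ell$-th measurement:
$$N=\lfloor n/\ell\rfloor,\quad t_j=\tau_{\ell j},\quad x_j=X_{t_j},\quad r_j(A)=X_{t_j+1}-Ax_j .$$
Let $\mathbf F'=\{A:r_j(A)\in\mathbf W\text{ for all }j\in[N]\}\supseteq\mathbf F_n$. For a compact convex set $Q$ that meets $\mathbf F'$ and a matrix $\varphi$, define
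$$A(Q,\varphi)=\arg\min\{\langle\varphi,A\rangle:A\in Q\cap\mathbf F'\}, \tag{2}$$
with ties broken lexicographically.

For $\theta\in\mathbb S^{d-1}$, let $\omega(\theta)$ be the boundary point of $\mathbf W$ on the ray through $\theta$. Let $\nu(\theta)$ be a Borel choice of outer unit normal at that point. The map $\omega$ is continuous. Since $\nu(\theta)^\top\omega(\theta)\ge\rho$, we have $\nu(\theta)^\top\theta\ge\rho/R$.

Given $h\in(0,1]$, the estimator is defined as follows.

1. **Cells.** Put $\gamma=\rho/(8R^2)$ and tile $\mathbb R^{D}$ by a grid of closed cubes of side $\gamma h/d$. Two matrices in one cell differ by at most $\gamma h$ in spectral norm.
2. **Probes.** A *probe* is a list $\xi=((i_l,\theta_l))_{l\le k}\in([N]\times\mathbb S^{d-1})^k$. Let $\varphi_\xi$ be the centerpoint of the $k$ matrices $\nu(\theta_l)x_{i_l}^\top$. We write $d\xi$ for the uniform probability measure on probes.
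3. **Scores.** For each cell $Q$ that meets $\mathbf F'$, set
$$H(Q,\xi,u)=\#\{j:r_j(A(Q,\varphi_\xi))+hu\notin\mathbf W\},\qquad S(Q)=\inf_{|u|=1}\int H(Q,\xi,u)\,d\xi .$$
4. **Selection.** Among the cells that meet $\mathbf F_n$, choose one whose score is at least half the supremum of their scores. Let $\widehat A_h$ be any point of $\mathbf F_n$ in that cell.

The construction uses only $h$, $\mathbf W$, and the measurement pairs of mode $p$.

### B. Conditional Independence of Measurements

We begin with a volume estimate.

**Lemma 1.** *For all $v\in\mathbb R^d$,*
$$c\min(1,|v|)\le\operatorname{vol}\{w\in\mathbf W:w+v\notin\mathbf W\}\le C|v| .$$

*Proof.* Let $v\neq0$. A line parallel to $v$ that meets $\mathbf W$ in a chord of length $l$ meets the displayed set in length $\min(l,|v|)$. Lines within distance $\rho/2$ of the origin have $l\ge\rho$, and lines at distance greater than $R$ miss $\mathbf W$. Now apply Fubini's theorem. ∎

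In the rest of this subsection $\ell\ge4$ is arbitrary, and constants may depend on it. The $j$-th *window* consists of the $\ell$ noise vectors $w_{t_j-1},\dots,w_{t_j+\ell-2}$. The windows are disjoint. If the last one extends past the data, continue (1) with any fixed modes.

Let $Z_j$ be the list of the first $\ell-1$ vectors in window $j$. Iterating (1) gives
$$X_{t_j+\ell-1}=\Phi_jX_{t_j-1}+\zeta_j,\qquad\zeta_j=L_jZ_j+w_{t_j+\ell-2}. \tag{3}$$
Here $\Phi_j$ and $L_j$ are deterministic matrices. With $\Lambda=\ell M^{\ell-1}$, we have $\|L_j\|\le\Lambda$ and $|\zeta_j|\le\Lambda R$.

Let $\mathcal G$ be the $\sigma$-field generated by $\zeta_1,\dots,\zeta_N$ and all noise vectors outside the windows. Let $\pi_j$ be the density of $\zeta_j$, evaluated at $\zeta_j$.

**Lemma 2.** *The vector $\bar x_j=x_j-w_{t_j-1}$ is $\mathcal G$-measurable. Given $\mathcal G$, the $Z_j$ are independent, with densities*
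$$f(z_1)\cdots f(z_{\ell-1})\,f(\zeta_j-L_jz)/\pi_j. \tag{4}$$
*The variables $\pi_j$ are independent and satisfy $\pi_j\le\bar\kappa$ and $\mathbb E[1/\pi_j]\le C$.*

*Proof.* By (1), (3) and induction on $j$, the state $X_{t_j-1}$ is $\mathcal G$-measurable. Hence so is $\bar x_j=A_{\alpha_{t_j-1}}X_{t_j-1}$. The pairs $(Z_j,\zeta_j)$ are independent of each other and of the noise outside the windows. The joint density of each pair is the numerator of (4). Integrating over $z$ gives $\pi_j\le\bar\kappa$. Finally, $\mathbb E[1/\pi_j]$ is the volume of the set on which the density of $\zeta_j$ is positive, and $|\zeta_j|\le\Lambda R$. ∎

We write $\mathbb P_{\mathcal G}$ and $\mathbb E_{\mathcal G}$ for conditional probabilities and expectations computed from (4). With $\Delta=A-A_0$, the residual is
$$r_j(A)=w_{t_j}-\Delta w_{t_j-1}-\Delta\bar x_j. \tag{5}$$
Given $\mathcal G$, it depends only on $Z_j$. The size of the state enters only through the fixed offset $\Delta\bar x_j$.

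The next lemma transfers estimates for a fixed matrix to the solution of (2).

**Lemma 3.** *Fix a compact convex set $Q$ and a set $I\subseteq[N]$, and condition on $\mathcal G$. Suppose that $\varphi$ depends only on $(Z_i)_{i\in I}$. Let $g_j(A)\in[0,\bar g]$ be a measurable function of $(A,Z_j)$ with $\mathbb E_{\mathcal G}\,g_j(A)\le\mu_j$ for every $A\in Q$. Then*
$$\mathbb E_{\mathcal G}\Big[\mathbf 1\{Q\cap\mathbf F'\ne\emptyset\}\prod_{j=1}^N\frac{1+g_j(A(Q,\varphi))}2\Big]\le(1+\bar g)^{D+|I|}\prod_{j=1}^N\frac{1+\mu_j}2 .$$

*Proof.* For $I\subseteq J\subseteq[N]$, let $A_J$ solve (2) with only the constraints $j\in J$ imposed. Put $U_J=\prod_{j\notin J}g_j(A_J)$, or $U_J=0$ if that problem is infeasible. Since $A_J$ depends only on $(Z_j)_{j\in J}$, Lemma 2 gives $\mathbb E_{\mathcal G}U_J\le\prod_{j\notin J}\mu_j$. Therefore
$$\mathbb E_{\mathcal G}\sum_{J\supseteq I}U_J\le\prod_j(1+\mu_j). \tag{6}$$

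Suppose that $Q$ meets $\mathbf F'$, and let $\tilde A=A(Q,\varphi)$. Order matrices by $\langle\varphi,\cdot\rangle$ and then lexicographically. The points of $Q$ that strictly precede $\tilde A$ form a convex set $Q^-$, which is disjoint from $\mathbf F'$. All $N$ constraint sets contain $\tilde A$. By Helly's theorem, there is therefore a set $B\subseteq[N]$ with $|B|\le D$ whose constraints already exclude all of $Q^-$.

It follows that $A_J=\tilde A$ whenever $J\supseteq I\cup B$. Hence
$$\sum_{J\supseteq I}U_J\ge\prod_{j\notin I\cup B}(1+g_j(\tilde A))\ge(1+\bar g)^{-D-|I|}\prod_j(1+g_j(\tilde A)).$$
Combine this with (6) and divide by $2^N$. ∎

### C. Local Identifiability of Cells

We return to $\ell=4$, put $K=Nh$, and write $Z_j=(a,w,b)$. Then
$$L_jZ_j=A_{\alpha_{t_j+2}}\big(A_{\alpha_{t_j+1}}(A_0a+w)+b\big),\qquad r_j(A)=w-\Delta a-\Delta\bar x_j. \tag{7}$$
For a fixed probe $\xi$, Lemma 3 applies to $\varphi_\xi$ with $I=\{i_1,\dots,i_k\}$, and $D+|I|\le s$.

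We first show that the true cell has a high score. This is not automatic, because matrices in that cell can have very different residuals when the state is large.

**Proposition 2.** *There is a constant $c_1>0$ such that any cell $Q_0$ containing $A_0$ satisfies*
$$\mathbb P\big(S(Q_0)<c_1K\big)\le Ce^{-cK}.$$

*Proof.* Let $\eta=\rho/(16\Lambda)$. Cover the sphere by finitely many closed caps $V$, with centers $\theta_V$, such that $\sigma(V)>0$, $\operatorname{diam}V\le\rho/(2R)$, and $|\omega(\theta)-\omega(\theta_V)|\le\eta$ on $V$. The cover depends only on $\mathbf W$ and $M$. By a union bound, it suffices to bound the infimum over $u\in V$ for one cap.

*Step 1: many windows can reach the boundary.* Let $z_V=(0,\omega(\theta_V),0)$ and $U=\{z\in\mathbf W^3:|z-z_V|\le4\eta\}$. The set $U$ has positive volume, and $|L_j(z-z_V)|\le\rho/4$ on $U$.

Call $j$ *good* if $|\zeta_j-L_jz_V|\le\rho/2$. This holds whenever $Z_j\in U$ and $|w_{t_j+2}|\le\rho/4$, so it has probability at least $c$. These events are independent and $\mathcal G$-measurable. By Chernoff's bound, the set $\mathcal J$ of good indices satisfies $|\mathcal J|\ge cN$, except with probability $e^{-cN}\le e^{-cK}$.

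Condition on $\mathcal G$ and assume $|\mathcal J|\ge cN$. For good $j$ and $z\in U$, we have $\zeta_j-L_jz\in\mathbf W$. So the density (4) is at least $\kappa^4/\bar\kappa$ on $U$.

*Step 2: a bound for each fixed matrix.* For $A\in Q_0$, let $E_j(A)$ be the event that $r_j(A)+hu\notin\mathbf W$ for all $u\in V$. Let $q_j(A)=\mathbb P_{\mathcal G}(E_j(A))$ and $\beta=\min(\gamma,\eta/R)$. Consider the points $(a,w,b)$ with
$$|a|,|b|\le\eta,\qquad w=\lambda\omega(\theta),\quad 1-\beta h\le\lambda\le1,\quad\theta\in V,\quad\nu(\theta)^\top\Delta\bar x_j\le\gamma Rh .$$
They all lie in $U$. Since $\|\Delta\|\le\gamma h$ and $\nu(\theta)^\top u\ge\rho/(2R)$ for $u\in V$, they satisfy
$$\nu(\theta)^\top\big(r_j(A)+hu-\omega(\theta)\big)\ge\frac{\rho h}{2R}-3\gamma Rh>0 .$$
Hence they belong to $E_j(A)$. Integrating over $w$ in polar coordinates gives, for good $j$,
$$q_j(A)\ge ch\,\sigma\{\theta\in V:\nu(\theta)^\top\Delta\bar x_j\le\gamma Rh\}.$$
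Let $\mu$ be the law of the matrix $\nu(\theta)\bar x_j^\top$ when $(j,\theta)$ is uniform on $\mathcal J\times V$. Summing over $j$ gives
$$\sum_jq_j(A)\ge cK\,\mu\{Y:\langle Y,\Delta\rangle\le\gamma Rh\}\qquad\text{for all }A\in Q_0. \tag{8}$$

*Step 3: centerpoints make (8) large.* Call a probe *representative* if its entries lie in $\mathcal J\times V$ and the matrices $\nu(\theta_l)\bar x_{i_l}^\top$ approximate $\mu$. The set of representative probes is determined by $\mathcal G$. Its measure is at least $\frac12(\sigma(V)|\mathcal J|/N)^k\ge c$.

Fix a representative $\xi$, and put $\tilde A=A(Q_0,\varphi_\xi)$ and $\tilde\Delta=\tilde A-A_0$. Since $A_0$ is feasible in (2), we have $\langle\varphi_\xi,\tilde\Delta\rangle\le0$. By the centerpoint property, at least $k/(D+1)$ indices $l$ satisfy $\nu(\theta_l)^\top\tilde\Delta x_{i_l}\le0$. Because $|x_j-\bar x_j|\le R$, these indices also satisfy $\nu(\theta_l)^\top\tilde\Delta\bar x_{i_l}\le\gamma Rh$.

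The set in (8) with $\Delta=\tilde\Delta$ therefore has $\mu$-measure at least $1/(2D+2)$. Thus there is a constant $c_2>0$ such that $\sum_jq_j(\tilde A)\ge c_2K$, whatever the values of the $Z_j$.

*Step 4: from probabilities to counts.* Apply Lemma 3 with $g_j(A)=1+q_j(A)-\mathbf 1_{E_j(A)}$, $\bar g=2$ and $\mu_j=1$. Observe that
$$\frac{1+g_j}2\ge2^{-\mathbf 1_{E_j}}\Big(1+\frac{q_j}2\Big)\ge2^{-\mathbf 1_{E_j}}e^{q_j/3}.$$
For $H_\xi=\sum_j\mathbf 1_{E_j(\tilde A)}$, this gives $\mathbb E_{\mathcal G}2^{-H_\xi}\le3^se^{-c_2K/3}$. Hence
$$\mathbb P_{\mathcal G}(H_\xi\le c_2K/6)\le3^se^{-c_2K/6}.$$
By Fubini's theorem and Markov's inequality, except with conditional probability $2\cdot3^se^{-c_2K/6}$, we have $H_\xi>c_2K/6$ on at least half of the representative probes, by measure. Since $H(Q_0,\xi,u)\ge H_\xi$ for every $u\in V$, the claim follows. ∎

We next show that distant cells have low scores. The idea is to change the noise within a window so that the state after the window is unaffected, but the residual of a wrong matrix moves. Let $\Gamma=(\bar\kappa/\kappa)^2$.

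**Proposition 3.** *There is a constant $C_1$ with the following property. Let $Q$ be a cell whose center $A_Q$ satisfies $\varepsilon:=\|A_Q-A_0\|\ge(1+\gamma)h$. Then, for every $y\ge s$,*
$$\mathbb P\big(Q\cap\mathbf F'\ne\emptyset,\ S(Q)\ge y\big)\le2^se^{C_1K}\Big(\frac{4\Gamma^2h}{\varepsilon}\Big)^{(y-s)/2}.$$

*Proof.* Using the leading singular vectors of $A_Q-A_0$, choose a unit vector $u$ and a vector $e$ such that $|e|=h/\varepsilon$ and $(A_Q-A_0)e=hu$. Put $m=\lfloor\sqrt{\varepsilon/h}\rfloor\ge1$ and $\lambda=m/\Gamma$. We claim that for every $A\in Q$ and every $j$, the residual $r=r_j(A)$ satisfies
$$\lambda\,\mathbb P_{\mathcal G}(r\in\mathbf W,\ r+hu\notin\mathbf W)\le\mathbb P_{\mathcal G}(r\notin\mathbf W)+Ch/\pi_j. \tag{9}$$

*Step 1: proof of (9).* For fixed $a$, the residual is a translate of $w$. So (4) gives, for Borel sets $B\subseteq\mathbb R^d$ and $B'\subseteq\mathbf W^2$,
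$$\mathbb P_{\mathcal G}\big(r\in B,\ (a,b)\in B'\big)\le\bar\kappa^4\operatorname{vol}(B)\operatorname{vol}(B')/\pi_j. \tag{10}$$
Let $v=\Delta e$. Then $|v-hu|\le\gamma h^2/\varepsilon$, and so $|v|\le2h$. By (10) and Lemma 1,
$$\mathbb P_{\mathcal G}(r+v\in\mathbf W,\ r+hu\notin\mathbf W)\le\frac{Ch^2}{\varepsilon\pi_j}. \tag{11}$$

Define the translation
$$T(a,w,b)=\big(a-e,\ w,\ b+A_{\alpha_{t_j+1}}A_0e\big).$$
By (7), it preserves $L_jz$ and adds $v$ to the residual. Let $E$ be the set of $z\in\mathbf W^3$ whose residual satisfies $r\in\mathbf W$ and $r+v\notin\mathbf W$. Let $E_0=\{z\in E:T^mz\in\mathbf W^3\}$.

On $E\setminus E_0$, Lemma 1 confines $(a,b)$ to a set of volume at most $Cm|e|$ and confines $r$ to a set of volume at most $C|v|$. So (10) gives
$$\mathbb P_{\mathcal G}(Z_j\in E\setminus E_0)\le\frac{Cmh^2}{\varepsilon\pi_j}. \tag{12}$$

Now let $z\in E_0$ and $1\le i\le m$. Convexity of $\mathbf W$ gives both $T^iz\in\mathbf W^3$ and $r+iv\notin\mathbf W$. The latter shows that $T^iz\notin E$, so the sets $TE_0,\dots,T^mE_0$ are pairwise disjoint. Only two factors of (4) change under $T^i$, so the density at $T^iz$ is at least $1/\Gamma$ times the density at $z$. Therefore
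$$m\,\mathbb P_{\mathcal G}(Z_j\in E_0)\le\Gamma\,\mathbb P_{\mathcal G}(r\notin\mathbf W). \tag{13}$$
The event on the left of (9) is covered by the three events on the left of (11)–(13). Since $m^2\le\varepsilon/h$, this proves (9).

*Step 2: the score.* Define
$$g_j(A)=\mathbf 1\{r_j(A)\in\mathbf W\}\,\big(1+\lambda\mathbf 1\{r_j(A)+hu\notin\mathbf W\}\big).$$
By (9), Lemma 3 applies with $\bar g=1+\lambda$ and $\mu_j=1+Ch/\pi_j$. At the feasible point $A(Q,\varphi_\xi)$, the product in that lemma equals $(1+\lambda/2)^{H(Q,\xi,u)}$. Taking expectations and using Lemma 2, we obtain for every probe
$$\mathbb E\Big[\mathbf 1\{Q\cap\mathbf F'\neq\emptyset\}\,(1+\lambda/2)^{H(Q,\xi,u)-s}\Big]\le2^s\prod_j\big(1+Ch\,\mathbb E[1/\pi_j]\big)\le2^se^{C_1K}.$$
Integrate over $\xi$. By Jensen's inequality, the same bound holds with $S(Q)$ in place of $H(Q,\xi,u)$. Finally,
$$1+\frac\lambda2\ge\frac{m+1}{2\Gamma}\ge\frac{\sqrt{\varepsilon/h}}{2\Gamma},$$
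and Markov's inequality completes the proof. ∎

### D. Optimal Rate and Strong Consistency

We can now prove the main theorem. The number of cells within distance $\varepsilon$ of $A_0$ depends only on $\varepsilon/h$. The union bound therefore introduces neither the size of the state nor a logarithm of $n$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $d,\mathbf W,\kappa,\bar\kappa,M$, such that for every switching sequence, initial state, $n\ge4$ and $h\in(0,1]$,*
$$\mathbb P\big(\|\widehat A_h-A_0\|>Ch\big)\le Ce^{-cnh}.$$

*Proof.* We have $K\ge nh/8$. Put $y=c_1K/2$. We may assume $y\ge\max(2s,4D+4)$, since otherwise $nh$ is bounded and the claim holds after enlarging $C$.

A cell containing $A_0$ meets $\mathbf F_n$. By Proposition 2, the selected cell therefore has score at least $y$, except with probability $Ce^{-cK}$.

Choose a constant $L\ge\max(4\Gamma^2,1+\gamma)$ such that $(4\Gamma^2/L)^{c_1/8}\le e^{-C_1-1}$. For $i\ge0$, at most $C(2^iL)^D$ cells have their center at a distance in $[2^iLh,2^{i+1}Lh)$ from $A_0$. We apply Proposition 3 to each of them, using $(y-s)/2\ge y/4$. The probability that any of these cells meets $\mathbf F'$ and has score at least $y$ is at most
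$$CL^De^{C_1K}\Big(\frac{4\Gamma^2}L\Big)^{y/4}\sum_{i\ge0}2^{-i(y/4-D)}\le Ce^{-K}.$$
Outside the two exceptional events, the center of the selected cell is within $Lh$ of $A_0$. Hence $\|\widehat A_h-A_0\|\le(L+\gamma)h$. ∎

**Corollary 1.** *The following hold for all mode matrices, with mode $p$ used infinitely often in (b) and (c).*

*(a) There is a constant $C'$ such that, if $\delta\le1/2$ and $h=C'\log(1/\delta)/n\le1$, then $\|\widehat A_h-A_0\|\le C\log(1/\delta)/n$ with probability at least $1-\delta$.*

*(b) With $h=(\log n)^2/n$, the estimator is strongly consistent. This choice needs no knowledge of $\kappa$, $\bar\kappa$ or $M$.*

*(c) Let $c$ be the constant of Theorem 1. If the estimate is updated only at $n=2^i$, $i\geq 2$, with $h=\min\{1,2\log i/(c2^i)\}$, then its error is $O(\log\log n/n)$ almost surely.*

*Proof.* Part (a) follows by substitution. In (b) and (c), the failure probabilities in Theorem 1 are summable, so the Borel–Cantelli lemma applies. ∎

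## V. Sharpness of the Results

### A. Threshold for the Unscored Estimator

When the modes expand moderately, no scoring is needed.

**Theorem 2.** *Suppose that $\mathbf W=-\mathbf W$ and that, for some $\chi\in(1,2)$, we have $A_i\mathbf W\subseteq\chi\mathbf W$ for all $i\in[q]$. Then, for every switching sequence, initial state and $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\sup_{A\in\mathbf F_n}\|A-A_0\|>\varepsilon\Big)\le Ce^{-cn\varepsilon},$$
*where the constants also depend on $\chi$. The statement fails for every $\chi>2$.*

*Proof.* The last assertion is Proposition 1. For the first, let $|\cdot|_{\mathbf W}$ be the norm with unit ball $\mathbf W$. Since $\chi<2$, we can choose $\eta,\lambda\in(0,1)$ with
$$\delta:=\lambda-(\chi-1)(1+\chi\eta)>0 .$$
Put $m=\lceil(1+\chi\eta)/\delta\rceil$, and use the construction of Sect. IV-B with $\ell=m+3$. Write $Z_j=(a,w,b_1,\dots,b_m)$. We may assume $n\geq\ell$.

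We first show that later noise can cancel any $(a,w)\in\eta\mathbf W\times\mathbf W$. Start from $y_0=A_0a+w$, so that $|y_0|_{\mathbf W}\le1+\chi\eta$. Define $y_i=A_{\alpha_{t_j+i}}y_{i-1}+b_i$, where $b_i\in\lambda\mathbf W$ is chosen to move the first term radially as close to $0$ as possible. By induction,
$$|y_i|_{\mathbf W}\le\max(0,\chi|y_{i-1}|_{\mathbf W}-\lambda)\le\max(0,|y_{i-1}|_{\mathbf W}-\delta).$$
Thus $y_m=0$, and $z=(a,w,b_1,\dots,b_m)$ satisfies $L_jz=0$. If $(b_1,\dots,b_m)$ is perturbed by at most $\min\{(1-\lambda)\rho,\rho/(2\Lambda)\}$, then each $b_i$ remains in $\mathbf W$ and $|L_jz|\le\rho/2$.

Now call $j$ good if $|\zeta_j|\le\rho/2$. These events are independent, and each has probability at least $c$. For good $j$, integrating (4) over the perturbations shows that $(a,w)$ has conditional density at least $c$ on $\eta\mathbf W\times\mathbf W$. By (5) and Lemma 1,
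$$\mathbb P_{\mathcal G}(r_j(A)\notin\mathbf W)\ge c\int_{\eta\mathbf W}\min(1,|\Delta(\bar x_j+a)|)\,da\ge c\int_{\eta\mathbf W}\min(1,|\Delta a|)\,da\ge c\min(1,\|\Delta\|).$$
The middle inequality follows by pairing $a$ with $-a$.

Suppose that $\mathbf F_n$ contains a matrix with $\|A-A_0\|>\varepsilon$. By convexity, $\mathbf F'$ then meets one of the $2D$ facets $Q$ of the cube with center $A_0$ and half-side $\varepsilon/d$. On each facet, $\|\Delta\|\ge\varepsilon/d$. Apply Lemma 3 with $\varphi=0$, $I=\emptyset$, $g_j(A)=\mathbf 1\{r_j(A)\in\mathbf W\}$ and $\mu_j=1-c\varepsilon\mathbf 1\{j\text{ good}\}$. Taking expectations gives
$$\mathbb P(Q\cap\mathbf F'\ne\emptyset)\le2^D(1-c\varepsilon)^N .$$
A union bound over the facets completes the proof. ∎

The sets $\mathbf F_n$ are nested, so Theorem 2 restores the conclusion of [1, Theorem 1] under its hypothesis. It covers the first experiment of [1], where $\mathbf W$ is a cube, $\chi=1.1$, and least squares is inconsistent. We do not settle the case $\chi=2$.

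### B. Lower Bounds

The next bound is a two-point argument of the kind used in [9]. We include it to obtain the dependence on the confidence level.

**Proposition 4.** *Let the noise be uniform on $\mathbf W$, let $X_0=0$, and let all modes other than $p$ be zero. Fix any finite switching sequence with $n$ visits to $p$. For $\varepsilon\le c$, every estimator $\widehat A$ satisfies*
$$\max_{A_0\in\{0,\varepsilon I\}}\mathbb P\big(\|\widehat A-A_0\|\ge\varepsilon/2\big)\ge\tfrac12e^{-Cn\varepsilon}.$$

*Proof.* Let $E$ be the set of trajectories that remain in $\mathbf W$ and satisfy $X_{\tau_i+1}-\varepsilon X_{\tau_i}\in\mathbf W$ for all $i$. When $A_0=0$, the trajectory always remains in $\mathbf W$. Lemma 1 and successive conditioning then give $\mathbb P(E)\ge(1-C\varepsilon)^n$. The two trajectory densities agree on $E$. On each trajectory, the estimate is at distance at least $\varepsilon/2$ from one of the two matrices. So the two error probabilities sum to at least $(1-C\varepsilon)^n$. ∎

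Thus, for $e^{-cn}\le\delta\le1/4$, no estimator improves on Corollary 1(a) by more than a constant factor in the worst case.

Some restriction on feedback in the switching is also necessary. In the setting of Proposition 4, take $\mathbf W=[-1,1]$, and make the $i$-th visit to mode $p$ at the first available time with $|X_t|\le2^{-i}$. For both $A_0=0$ and $A_0=1/2$, there are infinitely many visits almost surely. The same argument shows that the two laws of the infinite trajectory share mass at least $\prod_{i\ge1}(1-2^{-i-2})>0$. Hence no estimator is consistent under all state feedback rules. Our theorems make no claim about particular feedback rules, such as the greedy policy of [1].

## VI. Conclusion

Each mode of a switched linear system with bounded noise can be estimated at the minimax rate $1/n$ in its number of visits, regardless of stability and of the gaps between visits. A suitably chosen point of the membership set attains this rate for every convex noise set. For symmetric noise sets and expansion below 2, every point attains it. Our constants grow quickly with the dimension, and the score requires a search over cells. Finding the optimal dependence on $d$ and an efficient implementation remains open.
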